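\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Threshold Theorem for Human-Vector Epidemic Models with Short, Arbitrarily Distributed Latent and Immune Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the threshold theorem of the human-vector susceptible--infected--susceptible model to humans who pass through a latent and an immune stage before becoming susceptible again. Human groups and vector populations interact on a strongly connected network. Infectious periods are exponential with mean $1/\gamma$, while latent, immune, and vector incubation periods have general distributions. Let $R$ be the latent plus the immune period, with finite mean. At or below the epidemic threshold, the disease dies out. Above it, we prove convergence to the endemic equilibrium if the coefficients are constant and each group has $\gamma\E[R]\le1$ or $\gamma R\le7/4$, and to a unique periodic solution if they are periodic and each group has $\E[e^{\gamma R}]\le2$. For constant coefficients, we also identify a critical value $d_*=4.6033\ldots$ of $\gamma\E[R]$. Up to $d_*$, the endemic equilibrium is locally stable. Below $d_*$, it is globally attractive if the endemic force of infection satisfies an explicit smallness condition. Every value above $d_*$ allows sustained oscillations. Finally, we apply these results to periodic control policies.
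\end{abstract}

\section{Introduction}

A threshold theorem reduces the long-run behavior of an epidemic model to one number: the disease disappears if this number is at most one, and otherwise settles in an endemic regime that does not depend on the initial condition. Such theorems justify assessing an intervention by its effect on an equilibrium.

For vector-borne diseases, Zino, Casu, and Rizzo recently stated a result of this type for their human-vector susceptible--infected--susceptible (HV-SIS) model \cite[Theorem~1]{ZCR}, a Ross--Macdonald model with vector births and deaths. Their analysis rests on monotonicity. This property also yields global convergence on networks \cite{LY}, in periodic patchy environments \cite{GLR}, and with incubation in the vector \cite{WZ}. Monotonicity is generally lost, however, when humans spend some time being neither susceptible nor infectious.

Lyapunov functionals give global stability for several delayed models \cite{SvdD,CLFR}, but the return of humans to the susceptible class remains an obstacle. Xiao and Zou \cite{XZ} introduced a Ross--Macdonald model with general latency in both species. Above the threshold, they treated exponential and fixed latencies, and obtained global convergence only without recovery. Similarly, global stability in \cite{NNR} requires lifelong immunity, and the seasonal model in \cite{LZ} is shown to be persistent rather than convergent. The difficulties caused by reinfection are reviewed in \cite{DRPD}.

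Here, we study a network model with recovery, general latent and immune periods in humans, and general incubation in vectors. Human infectious periods remain exponential. Our contribution has two parts. First, Theorem~\ref{th:main} gives global convergence for all transmission intensities and incubation periods, provided that latency and immunity together are short compared with the infectious period. It has a version for constant coefficients and one for periodic coefficients, and it contains \cite[Theorem~1]{ZCR}. Second, for constant coefficients, we find how long these stages can be on average: the ratio $d_*=4.6033\ldots$ to the mean infectious period is optimal both for local stability and for global convergence at a low force of infection. In particular, a fixed human latency can produce oscillations, so some restriction is necessary. To our knowledge, these results are new. We do not prove global convergence up to $d_*$ at all transmission intensities.

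Several ingredients are borrowed. Comparing upper and lower limits is a known technique for short immunity under direct transmission \cite{MEN}, and we refine it with a backward estimate in the spirit of Wright \cite{Wright}. Oscillations due to a fixed immune period, and the role of $\sin u/u$ in their onset, go back to \cite{HSvdD}. We also combine the Volterra function, used for instance in \cite{SvdD}, with kernels of positive type \cite{GLS}.

\section{Human-Vector Model with Latency and Immunity}

We consider finitely many human groups, indexed by $i,j$, and vector populations, indexed by $k$. Group $i$ has unit mass, with births and deaths at rate $\delta_i\ge0$; newborns are susceptible. After contagion, an individual is latent for a time $L_i\ge0$. The individual then stays infectious until recovery or death, which together occur at rate $\gamma_i>0$, with $\gamma_i\ge\delta_i$. Recovery is followed by immunity for a time $J_i\ge0$. The pair $(L_i,J_i)$ has an arbitrary law and is independent of the exponential times. We set $R_i:=L_i+J_i$ and
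\begin{equation}\label{eq:P}
P_i(a):=(\gamma_i-\delta_i)e^{-\delta_ia}\,\mathbb P[R_i>a],\qquad d_i:=\int_0^\infty P_i(a)\,da\le\gamma_i\E[R_i].
\end{equation}
Convolutions run over the whole past: $(P*w)(t):=\int_0^\infty P(a)w(t-a)\,da$, and likewise for measures. A hat denotes the Laplace transform.

Let $s_i$ and $x_i$ be the susceptible and infectious fractions of group $i$, and let $f_i$ be the force of infection acting on it. It is convenient to track $w_i(t):=\int_0^\infty e^{-\gamma_ia}f_i(t-a)s_i(t-a)\,da$, the fraction that would be infectious if the infectious stage came first. An individual is alive and not yet susceptible at time $a$ after contagion with probability $e^{-\gamma_ia}+\int_0^ae^{-\gamma_ir}P_i(a-r)\,dr$. Therefore,
\begin{equation}\label{eq:sx}
s_i=1-w_i-P_i*w_i,\qquad x_i(t)=\E\big[e^{-\delta_iL_i}w_i(t-L_i)\big].
\end{equation}

As in \cite{ZCR}, $y_k$ and $z_k$ are the quantities of non-carrier and carrier vectors, and $\omega_k$ and $\mu_k$ are their birth and death rates. A carrier transmits only after an independent incubation period $E_k\in[0,\infty)$ with arbitrary law. The model consists of \eqref{eq:sx} and
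\begin{equation}\label{eq:model}
\dot w_i=f_is_i-\gamma_iw_i,\qquad \dot y_k=\omega_k-\mu_ky_k-g_ky_k,\qquad \dot z_k=g_ky_k-\mu_kz_k,
\end{equation}
where
\begin{equation}\label{eq:forces}
g_k(t)=\sum_j\beta^v_{kj}(t)x_j(t),\qquad f_i(t)=\sum_k\beta^h_{ik}(t)\,\E\Big[z_k(t-E_k)\,e^{-\int_{t-E_k}^t\mu_k}\Big].
\end{equation}
An initial condition consists of $y(0)\ge0$ and bounded, continuous, nonnegative histories of $w$ and $z$ on $(-\infty,0]$ such that $s(0)\ge0$. A trajectory is \emph{nontrivial} if $w(0)\ne0$ or $z(0)\neq0$. The following is assumed throughout.

\begin{assumption}\label{as}
Each $R_i$ has finite mean. The coefficients $\omega_k,\mu_k,\beta^h_{ik},\beta^v_{kj}$ are continuous and $T$-periodic. Each $\omega_k$ and $\mu_k$ is positive, and each contagion rate is either positive or identically zero. The graph with edges $j\to k$ for $\beta^v_{kj}>0$ and $k\to i$ for $\beta^h_{ik}>0$ is strongly connected.
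\end{assumption}

With one group, one vector population, constant coefficients, and $L=J=E=0$, we have $x=w$ and recover the HV-SIS model.

\section{Main Results}

We begin with well-posedness and positivity. A \emph{complete trajectory} is a bounded solution on $\mathbb R$ with $w,s,y,z\ge0$.

\begin{lemma}\label{lem}
Each initial condition yields a unique trajectory on $[0,\infty)$. It is bounded and Lipschitz, and $w,s,y,z\ge0$. If it is nontrivial, all $w_i$ are eventually positive. A complete trajectory either has $w\equiv0$ and $z\equiv0$, or has all $w_i$ and $s_i$ positive at all times.
\end{lemma}
\begin{proof}
The right-hand side is locally Lipschitz in the supremum norm, which gives local existence and uniqueness. Since $P_i$ is nonincreasing and $P_i(0)\le\gamma_i$, differentiating \eqref{eq:sx} gives
\begin{equation}\label{eq:s}
\dot s_i=\gamma_i\,\pi_i*w_i-f_is_i,
\end{equation}
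where $\pi_i$ is the probability measure equal to $-dP_i/\gamma_i$ on $(0,\infty)$, with its remaining mass at $0$. In the system \eqref{eq:model}, \eqref{eq:s}, a variable that vanishes has nonnegative derivative as long as all histories are nonnegative. Hence, nonnegativity is preserved (add $\varepsilon$ to each equation and let $\varepsilon\downarrow0$). Then $w_i\le1$, and $v_k:=y_k+z_k$ solves $\dot v_k=\omega_k-\mu_kv_k$. Thus, the trajectory is global and bounded, with bounded derivative.

Each of $w_i,s_i,z_k$ stays positive once it is positive, and $y_k>0$ for $t>0$. If $s_i$ vanished identically, then $w_i\to0$, contradicting \eqref{eq:sx}. So all $s_i$ are eventually positive, and eventual positivity of $w$ and $z$ spreads along every edge of the graph.

Finally, suppose that a complete trajectory has $w_i(t_0)=0$. On $(-\infty,t_0]$ we then have $w_i=0$, $s_i=1$, and $f_i=0$. Each $z_k$ with $k\to i$ therefore has a zero, and so it vanishes on a left half-line. The same follows for each $w_j$ with $j\to k$. By connectivity and uniqueness, $w\equiv0$ and $z\equiv0$. If instead $w$ is always positive, so is $s$, by \eqref{eq:s}.
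\end{proof}

By the Arzel\`a--Ascoli theorem and dominated convergence, shifts of a trajectory by multiples of $T$ tending to infinity converge locally uniformly, along a subsequence, to a complete trajectory. We call it a \emph{limit trajectory}. Shifts of a complete trajectory are relatively compact in the same sense, and limits of shifts of a limit trajectory are again limit trajectories. When we assume below that a supremum or infimum over $\mathbb R$ is attained, we mean that we pass to such a limit along an extremizing sequence. This preserves all non-strict bounds that hold for all times.

On a complete trajectory, solving the linear equations for $v_k$ and $y_k$ gives
\begin{equation}\label{eq:z}
z_k(t)=\int_0^\infty\omega_k(t-a)\,e^{-\int_{t-a}^t\mu_k}\Big(1-e^{-\int_{t-a}^tg_k}\Big)da.
\end{equation}
Together with \eqref{eq:sx} and \eqref{eq:forces}, this expresses $f$ as an order-preserving functional $F[w]$. Strict concavity of $1-e^{-u}$ implies that, for positive $w$ and at every time,
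\begin{equation}\label{eq:sub}
0<F_i[\theta w]<\theta F_i[w]\quad(\theta>1),\qquad F_i[\theta w]>\theta F_i[w]\quad(0<\theta<1).
\end{equation}
Let $F^0\ge F$ be the linear functional obtained by replacing $1-e^{-u}$ with $u$, and let
\[
(\mathcal Kw)_i(t):=\int_0^\infty e^{-\gamma_ia}F^0_i[w](t-a)\,da.
\]
Following \cite{BG}, the \emph{epidemic threshold} $\sigma_0$ is the spectral radius of $\mathcal K$ on continuous $T$-periodic functions. This operator is positive. It is compact, because it maps bounded sets to bounded equi-Lipschitz sets, and $\mathcal K\mathbf 1$ is strictly positive. The Krein--Rutman theorem then gives a nonzero $\phi\ge0$ with $\mathcal K\phi=\sigma_0\phi$, and $\phi$ is strictly positive by connectivity. For constant coefficients, $\phi$ can be taken constant, and $\sigma_0$ is the spectral radius of the matrix
\begin{equation}\label{eq:K}
K_{ij}=\frac{\E[e^{-\delta_jL_j}]}{\gamma_i}\sum_k\frac{\beta^h_{ik}\beta^v_{kj}\,\omega_k\,\E[e^{-\mu_kE_k}]}{\mu_k^2}.
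\end{equation}
For the HV-SIS model, this is the threshold $\beta_h\beta_v\omega/(\gamma\mu^2)$ of \cite{ZCR}.

Next, let $u_0=4.4934\ldots$ be the first positive root of $\tan u=u$, and let
\[
d_*:=\sqrt{1+u_0^2}=4.6033\ldots,\qquad\text{so that}\qquad \min_{u>0}\frac{\sin u}{u}=\frac{\sin u_0}{u_0}=\cos u_0=-\frac1{d_*}.
\]
A nonnegative, nonincreasing, integrable function $Q$ is a positive mixture of indicators of intervals $[0,r)$. Hence, $\int_0^\infty Q(a)\cos(\theta a)\,da\ge-d_*^{-1}\int_0^\infty Q$. Taking $Q(a)=e^{-a\operatorname{Re}\lambda}P_i(a)$, we obtain
\begin{equation}\label{eq:freq}
\operatorname{Re}\hat P_i(\lambda)\ge-d_i/d_*\qquad\text{for }\operatorname{Re}\lambda\ge0.
\end{equation}

\begin{proposition}\label{pr:local}
Let the coefficients be constant and $\sigma_0>1$. There is a unique equilibrium with $\bar w\ne0$, the endemic equilibrium (EE). If $d_i\le d_*$ for all $i$, the EE is locally asymptotically stable, and it attracts every trajectory that has it as a limit trajectory.
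\end{proposition}
\begin{proof}
Equilibria correspond to fixed points of $\Psi_i(w):=F_i[w]/(\gamma_i+(1+d_i)F_i[w])$. This map is continuous, bounded, and order preserving, with derivative $K$ at $0$. Thus, $\Psi(\theta\phi)\ge\theta\phi$ for small $\theta>0$, and the iterates increase to a positive fixed point $\bar w$. Any other nonzero fixed point $w$ is positive by Lemma~\ref{lem}. If $\theta:=\max_iw_i/\bar w_i>1$, then \eqref{eq:sub} gives $w_i\le\Psi_i(\theta\bar w)<\theta\bar w_i$ for all $i$, which is impossible. Hence, $w\le\bar w$, and uniqueness follows by symmetry.

We mark values at the EE with bars and set $c_i:=\bar f_i/\gamma_i=\bar w_i/\bar s_i$. Consider a mode $e^{\lambda t}$ of the linearization with $\operatorname{Re}\lambda\ge0$, and denote relative amplitudes by tildes. The perturbation of $v_k$ is zero, since $\lambda\ne-\mu_k$. The remaining equations are
\begin{equation}\label{eq:lin}
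\Big(1+\frac\lambda{\gamma_i}+c_i\big(1+\hat P_i(\lambda)\big)\Big)\tilde w_i=\tilde f_i,\qquad(\lambda+\mu_k+\bar g_k)\tilde z_k=\mu_k\tilde g_k.
\end{equation}
By \eqref{eq:sx} and \eqref{eq:forces}, $|\tilde g_k|\le\max_j|\tilde w_j|$ and $|\tilde f_i|\le\max_k|\tilde z_k|$. For a nonzero mode, it follows that $\max_i|\tilde f_i|<\max_i|\tilde w_i|$. However, by \eqref{eq:freq}, the coefficient of $\tilde w_i$ in \eqref{eq:lin} has real part at least $1$. So no such mode exists.

The deviation $u$ from the EE solves $\dot u=\nu*u+N$, where $\nu$ is a finite matrix measure and $N$ is a sum of products of two convolutions of $u$ with finite measures. We have shown that $\det(\lambda I-\hat\nu(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$. By \cite[Ch.~3, Theorem~3.5]{GLS}, the fundamental solution of the linear equation and its derivative are then integrable. Fix $t_0$. Let $\eta$ bound $|u(t_0)|$ and the contributions of times before $t_0$ to all these convolutions at later times. These contributions also tend to zero as $t\to\infty$. Variation of constants gives
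\[
U(t)\le C\eta+C(U(t)+\eta)^2,\qquad U(t):=\sup_{[t_0,t]}|u|,
\]
with $C\ge1$ independent of $t_0$ and $t$. For small $\eta$, continuity yields $U\le2C\eta$. The same formula then gives $\limsup|u|\le C(\limsup|u|)^2$, so $u\to0$. Since the measures are finite, $\eta$ is small whenever a bounded trajectory is close to the EE on a long enough interval ending at $t_0$. This proves both claims.
\end{proof}

We now turn to the global behavior.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, if $\sigma_0\le1$, then $w,x,z\to0$ along every trajectory. If $\sigma_0>1$, then $\liminf_{t\to\infty}w_i(t)>0$ for every $i$ and every nontrivial trajectory. Moreover, for $\sigma_0>1$, all nontrivial trajectories converge to one positive $T$-periodic solution, which is the EE for constant coefficients, in each of the following cases:
\begin{enumerate}
\item[(A)] every group satisfies $\E[e^{\gamma_iR_i}]\le2$;
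\item[(B)] the coefficients are constant, and every group satisfies either $d_i\le1$, or $\gamma_iR_i\le7/4$ almost surely;
\item[(C)] the coefficients are constant and, for some $d\in[1,d_*)$, every group satisfies
\[
d_i\le d,\qquad\frac{\bar f_i}{\gamma_i}<\frac{1-d/d_*}{d^2(1+d^2)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: eradication.} Let $\sigma_0\le1$, and suppose that a complete trajectory has $\theta:=\sup_{i,t}w_i(t)/\phi_i(t)>0$. We may assume that this value is attained at $(i,t)$. By Lemma~\ref{lem}, $w$ is positive, so $f_i>0$ and $s_i<1$. Then
\[
\theta\phi_i(t)=\int_0^\infty e^{-\gamma_ia}f_i(t-a)s_i(t-a)\,da<(\mathcal Kw)_i(t)\le\theta\sigma_0\phi_i(t),
\]
a contradiction. All limit trajectories thus have $w\equiv0$ and $z\equiv0$.

\emph{Step 2: persistence.} Let $\sigma_0>1$. Define $F^A$ as $F$, but with the integral in \eqref{eq:z} restricted to $a\le A$ and the expectations restricted to $L_j\le A$ and $E_k\le A$. Then $F^A[w](t)$ depends only on the values of $w$ on $[t-3A,t]$, and every trajectory satisfies $f(t)\ge F^A[w](t)$ for $t\ge3A$. Since $\mathcal K\phi=\sigma_0\phi$, we can choose first $A$ large and then $\varepsilon>0$ small so that
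\begin{equation}\label{eq:grow}
(1-\varepsilon)\int_0^Ae^{-\gamma_ia}F_i^A[\theta\phi](t-a)\,da>\theta\phi_i(t)\qquad\text{for all }i,\ t,\text{ and }\theta\in(0,\varepsilon].
\end{equation}
Along a nontrivial trajectory, $\theta(t):=\min_iw_i(t)/\phi_i(t)$ is positive on some $[t_0,\infty)$. If its lower limit is zero, there are times $t_q\to\infty$ with $\theta(t_q)=\min_{[t_0,t_q]}\theta\to0$. A limit trajectory taken along these times has a component of $w$ with a zero, so it has $w\equiv0$. For large $q$ in a subsequence, we therefore have $s_i\ge1-\varepsilon$ on $[t_q-A,t_q]$ for all $i$, and $w\ge\theta(t_q)\phi$ on $[t_q-4A,t_q]$. Now \eqref{eq:grow} gives $w_i(t_q)>\theta(t_q)\phi_i(t_q)$ for all $i$, contradicting the definition of $\theta$.

Consequently, every limit trajectory is \emph{persistent}, meaning that $\inf_{i,t}w_i(t)>0$.

\emph{Step 3: case (A).} Let $w$ and $w^\circ$ be persistent complete trajectories. Since $w^\circ_i(t-a)\le e^{\gamma_ia}w^\circ_i(t)$, \eqref{eq:P} gives
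\begin{equation}\label{eq:dom}
P_i*w^\circ_i\le\big(\E[e^{\gamma_iR_i}]-1\big)w^\circ_i\le w^\circ_i.
\end{equation}
Suppose that $\Lambda:=\sup_{i,t}|w_i/w^\circ_i-1|>0$. Shifting both trajectories together, we may assume that it is attained at $(i,t)$. There, the ratio $\theta:=w_i/w^\circ_i>0$ has zero derivative, so
\[
f_is_i=\theta f^\circ_is^\circ_i>0.
\]
If $\theta=1+\Lambda$, then $f_i<\theta f_i^\circ$ by \eqref{eq:sub}, while $s_i-s^\circ_i\le-\Lambda(w^\circ_i-P_i*w^\circ_i)\le0$ by \eqref{eq:sx} and \eqref{eq:dom}. If $\theta=1-\Lambda$, we find in the same way that $f_i>\theta f^\circ_i$ and $s_i\ge s^\circ_i$. Both cases are impossible. Hence, there is exactly one persistent complete trajectory. It equals its own shift by $T$, and by Step~2 it attracts all nontrivial trajectories.

\emph{Step 4: case (B).} It suffices to show that a persistent complete trajectory is constant. Let $\underline w_j:=\inf_tw_j(t)$, and suppose that $\kappa:=\max_j\sup_tw_j(t)/\underline w_j>1$. Fix a group attaining this maximum, drop its index, and choose the time unit so that its rate $\gamma$ equals $1$. Write $m$ and $M=\kappa m$ for the infimum and supremum of its $w$. With $b:=F[\underline w]$, \eqref{eq:sub} gives
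\[
0<b\le f\le F[\kappa\underline w]<\kappa b.
\]
From \eqref{eq:s}, $m/(\kappa b)\le s\le M/b$, and therefore
\begin{equation}\label{eq:speed}
m/\kappa-w\le\dot w\le\kappa M-w.
\end{equation}

We may assume that $w=M$ at a time $t_+$ and $w=m$ at a time $t_-$, possibly on two different limits of shifts. Both limits obey the bounds above. Since $\dot w(t_\pm)=0$,
\begin{equation}\label{eq:order}
s(t_+)=\frac M{f(t_+)}>\frac mb\ge\frac m{f(t_-)}=s(t_-).
\end{equation}
On the other hand, integrating \eqref{eq:speed} backward from $t_\pm$ and using $m\le w\le M$ yields
\begin{align*}
w(t_+-a)&\ge m+(M-m)h_+(a),& h_+(a)&:=\max\{0,\,1-\kappa(e^a-1)\},\\
w(t_--a)&\le M-(M-m)h_-(a),& h_-(a)&:=\max\{0,\,1-(e^a-1)/\kappa\}.
\end{align*}
With $h:=h_++h_-$, \eqref{eq:sx} gives
\[
s(t_+)-s(t_-)\le(M-m)\Big(\int_0^\infty P(a)(1-h(a))\,da-1\Big).
\]
This contradicts \eqref{eq:order} once we show that $\int_0^\infty P(1-h)\le1$.

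This is immediate if $\int_0^\infty P\le1$. Otherwise, $R\le7/4$, so $P$ is a mixture, of total weight at most $1$, of indicators of intervals $[0,r)$ with $r\le7/4$. As $h\ge0$, the bound $\int_0^r(1-h)\le1$ is clear for $r\le1$, and for $1<r\le7/4$ it follows from $\int_0^1h\ge3/4$. To prove the latter, suppose first that $\kappa\le e-1$. Substituting $u=1-h_\pm(a)$ on the support of each term gives
\[
\int_0^1h=\int_0^1(1-u)\Big(\frac1{\kappa+u}+\frac1{\kappa^{-1}+u}\Big)du\ge2\int_0^1\frac{1-u}{1+u}\,du=4\ln2-2>\frac34,
\]
where the first inequality reduces to $(\kappa+\kappa^{-1}-2)(1-u)\ge0$. If $\kappa>e-1$, then $\int_0^1h_+\ge1/(2\kappa+2)\ge0.3/\kappa$ and $\int_0^1h_-=1-(e-2)/\kappa$. Thus, $\int_0^1h\ge1-(e-2.3)/(e-1)>3/4$.

\emph{Step 5: case (C).} Take a limit trajectory of a nontrivial trajectory. Let $W_i,S_i,U_i,Z_k,G_k$ be $w_i,s_i,f_i,z_k,g_k$ divided by their values at the EE. By persistence, all of them are bounded and bounded away from zero. With $\xi_i:=W_i-1$, $\psi_i:=\xi_i+P_i*\xi_i$, and $c_i=\bar f_i/\gamma_i$, the model reads
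\begin{equation}\label{eq:norm}
\dot W_i=\gamma_i(U_iS_i-W_i),\qquad S_i=1-c_i\psi_i,\qquad\dot Z_k=\mu_k(G_k-Z_k)-\bar g_kG_k(Z_k-1).
\end{equation}

First, we claim that $-1\le\xi_i\le d$. Suppose that $\sup_{i,t}W_i>1$, and assume that it is attained at $(i,t)$. There, $U_iS_i=W_i$, and $U_i<W_i$ by \eqref{eq:sub}. Hence, $\psi_i<0$ and $\xi_i<-P_i*\xi_i\le d$, which proves the claim. It follows that $-d\le P_i*\xi_i\le d^2$, and so $c_i\xi_i\psi_i\ge-c_id^2\ge-1/2$.

Second, let $\av\cdot$ denote the limit of time averages over $[0,t_q]$, where $t_q\to\infty$ is chosen so that the finitely many averages below exist. Averages of bounded functions are unchanged by convolution with a probability measure. Set $\varepsilon:=1-d/d_*$. Replacing $\xi_i$ with $\xi_i\mathbf 1_{[0,t_q]}$ changes $\int_0^{t_q}\xi_i\,(P_i*\xi_i)$ by $o(t_q)$. Thus, Plancherel's theorem and \eqref{eq:freq} give
\[
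D_i:=\av{\xi_i\psi_i}\ge\varepsilon\av{\xi_i^2}.
\]
Since $\av{(P_i*\xi_i)^2}\le d^2\av{\xi_i^2}$ by Jensen's inequality, we also have
\begin{equation}\label{eq:psi}
\av{\psi_i^2}\le2D_i+(d^2-1)\av{\xi_i^2}\le(1+d^2)D_i/\varepsilon.
\end{equation}

Third, let $H(u):=u-1-\ln u$. From \eqref{eq:norm},
\[
H(U_i)-H(W_i)-\frac1{\gamma_i}\frac{d}{dt}H(W_i)=\frac{U_i}{W_i}(1+c_i\xi_i\psi_i)-1-\ln\frac{U_i}{W_i}\ge\ln(1+c_i\xi_i\psi_i),
\]
where the inequality is $H\ge0$. We average and use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the bound $|\xi_i|\le d$, and \eqref{eq:psi}. This yields
\begin{equation}\label{eq:gap}
\av{H(U_i)}-\av{H(W_i)}\ge c_iD_i\Big(1-\frac{c_id^2(1+d^2)}{\varepsilon}\Big),
\end{equation}
and the last factor is positive by (C).

Fourth, \eqref{eq:norm} and the convexity of $H$ give
\[
\frac d{dt}H(Z_k)\le\mu_kH'(Z_k)(G_k-Z_k)\le\mu_k\big(H(G_k)-H(Z_k)\big).
\]
Each $U_i$ is a weighted mean of present and past values of the $Z_k$, and each $G_k$ is such a mean of the $W_j$. By Jensen's inequality,
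\[
\max_i\av{H(U_i)}\le\max_k\av{H(Z_k)}\le\max_k\av{H(G_k)}\le\max_j\av{H(W_j)}.
\]
For a group $i$ that maximizes $\av{H(W_i)}$, \eqref{eq:gap} therefore forces $\av{\xi_i^2}=0$. The maximum is then zero, so $\av{\xi_j^2}=0$ for all $j$. Hence, there are intervals of diverging length on which $\int\sum_j\xi_j^2\to0$. This makes the EE a limit trajectory, and Proposition~\ref{pr:local} gives convergence.
\end{proof}

\begin{remark}
Cases (A) and (B) place no restriction on the size of the contagion rates or on the vector parameters. For a fixed latency and no immunity, they allow $\gamma L\le\ln2$ with seasonality and $\gamma L\le7/4$ without. For example, (A) covers a $20$-day latency with a mean infectious period of $100$ days, and (B) covers a $6$-day latency with a mean infectious period of $4$ days. Long-lasting immunity is not covered.
\end{remark}

The next result shows that $d_*$ cannot be increased, either in Proposition~\ref{pr:local} or in case (C). In the latter, this remains true for any positive bound on $\bar f_i/\gamma_i$ that depends only on $d$.

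\begin{proposition}\label{pr:hopf}
Let $d>d_*$ and $p\in(0,1]$. Consider one group with $\gamma=1$ and $\delta=0$, in which $R=d/p$ with probability $p$ and $R=0$ otherwise. Let $L=0$; if $p=1$, we also allow $L=R$. There are constant coefficients and a fixed incubation period for a single vector population such that $\sigma_0>1$, $\bar f<p$, and the model has a nonconstant positive periodic solution. They can also be chosen so that the EE is linearly unstable.
\end{proposition}
\begin{proof}
Set
\[
\theta_0:=\frac{pu_0}d,\qquad c:=\frac{pu_0^2}{d^2(1-\cos u_0)}<p\Big(\frac{d_*}{d}\Big)^2.
\]
Since $\hat P(\mathrm i\theta_0)=-d/d_*-\mathrm i\,d(1-\cos u_0)/u_0$, we have
\[
1+\mathrm i\theta_0+c\big(1+\hat P(\mathrm i\theta_0)\big)=1-c(d/d_*-1)\in(0,1).
\]
Let $B(\lambda):=(\lambda+\mu')\big(1+\lambda+c(1+\hat P(\lambda))\big)$, where $\mu'$ is so large that $|B(\mathrm i\theta_0)|<\mu'$. Pick $\mu_0\in(|B(\mathrm i\theta_0)|,\mu')$. As $|B(\mathrm i\theta)|\to\infty$ for $\theta\to\infty$, there is a largest $\theta_1>\theta_0$ with $|B(\mathrm i\theta_1)|=\mu_0$. The equation $B(\mathrm i\theta_1)=\mu_0e^{-\mathrm i\theta_1\tau}$ has arbitrarily large solutions $\tau$. We fix one with $\tau>L$ and $\tau+\operatorname{Re}(B'/B)(\mathrm i\theta_1)>0$, and set $E:=\tau-L$.

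For $\mu$ near $\mu_0$, define
\[
\omega:=1,\quad\bar w:=\frac c{1+c(1+d)},\quad\bar z:=\frac{\mu'-\mu}{\mu\mu'},\quad\beta^v:=\frac{\mu'-\mu}{\bar w},\quad\beta^h:=\frac{ce^{\mu E}}{\bar z}.
\]
This is a smooth family of equations with fixed finite delays. It has a positive equilibrium with $\bar f=c<p$ and $\bar g=\mu'-\mu$, so $\sigma_0>1$ by Theorem~\ref{th:main}. As in \eqref{eq:lin}, the characteristic roots are $-\mu$ and the solutions of $B(\lambda)=\mu e^{-\lambda\tau}$. At $\mu=\mu_0$, the root $\mathrm i\theta_1$ is simple, and
\[
\operatorname{Re}\frac{d\lambda}{d\mu}=\operatorname{Re}\frac1{\mu_0\big(\tau+(B'/B)(\mathrm i\theta_1)\big)}>0.
\]
This gives instability for $\mu$ slightly above $\mu_0$. Moreover, $\pm\mathrm i\theta_1$ are the only roots in $\mathrm i\theta_1\mathbb Z$, because $\theta_1$ is maximal and $B(0)>\mu'>\mu_0$. Simplicity, transversality, and this nonresonance are the hypotheses of the Hopf theorem for delay equations \cite[Ch.~11, Theorem~1.1]{HVL}. It yields nonconstant periodic solutions arbitrarily close to the EE for suitable $\mu$ near $\mu_0$.
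\end{proof}

\section{Periodic Control of the Model}

The interventions studied in \cite{ZCR} are constant in time. Theorem~\ref{th:main} allows us to treat recurrent campaigns too. We start from constant coefficients and introduce two continuous $T$-periodic actions:
\begin{itemize}
\item \textbf{vector control}, which raises the death rate $\mu_k$ to $\mu_k+u_k(t)$, with $u_k(t)\ge0$;
\item \textbf{personal protection}, which multiplies $\beta^h_{ik}$ by $\alpha_i(t)\in(0,1]$.
\end{itemize}
Let $\sigma_c$ be the resulting threshold. Let $\bar\sigma_c$ be the threshold, computable from \eqref{eq:K}, for the constant policy that replaces each $u_k$ with its arithmetic mean and each $\alpha_i$ with its geometric mean. The comparison between the two adapts the argument of \cite{CGP}.

\begin{corollary}
A periodic policy eradicates the disease from every initial condition if and only if $\sigma_c\le1$. If $\sigma_c>1$ and $\E[e^{\gamma_iR_i}]\le2$ for all $i$, then all nontrivial trajectories converge to one $T$-periodic solution. In all cases, $\sigma_c\ge\bar\sigma_c$.
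\end{corollary}
\begin{proof}
The first two claims follow from Theorem~\ref{th:main}. For the third, let $\mathcal K\phi=\sigma_c\phi$ with $\phi$ positive. By \eqref{eq:forces} and \eqref{eq:z}, $(\mathcal K\phi)_i(t)$ is the integral of
\[
\alpha_i(t-r_1)\exp\Big(-\int_{t-r_2}^{t-r_1}u_k\Big)\phi_j(t-r_3)
\]
against a positive measure on $(j,k,r_1,r_2,r_3)$ that depends neither on $t$ nor on the policy. The geometric mean over a period is multiplicative and shift invariant, and it is superadditive by Jensen's inequality. The vector $\bar\phi$ of geometric means therefore satisfies $\sigma_c\bar\phi\ge\bar K\bar\phi$, where $\bar K$ is the matrix \eqref{eq:K} of the constant policy. Since $\bar\phi$ is positive, $\sigma_c\ge\bar\sigma_c$.
\end{proof}

Hence, in a constant environment with constant protection, no periodic schedule of vector control achieves eradication with a smaller mean effort than the best constant one.

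\section{Conclusion}

We have shown that the threshold theorem of the HV-SIS model extends to networks, seasonality, and generally distributed latent, immune, and incubation periods, provided that latency and immunity in humans are short enough. For constant coefficients, the mean $d_*/\gamma$ is the exact limit for local stability and for global convergence at a low force of infection, uniformly over distributions.

Some questions remain. The main one is whether $d_i\le d_*$ alone gives global convergence for constant coefficients. Our results place the best constant for such a statement between $1$ and $d_*$, and between $7/4$ and $d_*$ for fixed periods without human turnover. We also do not claim that condition (A) is optimal.

\end{document}
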